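# Padé approximants of the inverses of φ-functions on the whole left half-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Padé approximants of $\psi_\ell=1/\varphi_\ell$ on the closed left half-plane, with no scaling of the argument. We count the poles of the $[d/d]$ approximant in this half-plane for all $d,\ell\ge1$. For $\ell\ge3$ there is one if $d$ is odd and none if $d$ is even. For $\ell\ge2$ and $d\ge1$, the $[d+1/d]$ approximant $\mathcal S_{d,\ell}$ has no zeros or poles there. The supremum of its relative error $|1-\psi_\ell/\mathcal S_{d,\ell}|$ equals $1/\binom{d+\ell}{\ell-1}$ for $\ell\ge3$, and is asymptotic to $(1+\sqrt2)/(2d)$ for $\ell=2$. For fixed $\ell\ge2$, no sequence of rational functions of the same degrees attains a better order. The main estimate also shows that, for $d,\ell\ge2$, the uniform error of the $[d/d]$ approximant of $\varphi_\ell$ on the half-plane is exactly $d!/(d+\ell)!$.

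## 1 Introduction

The functions

$$
\varphi_\ell(z)=\frac{e^z-T_{\ell-1}(z)}{z^\ell}=\frac1{(\ell-1)!}\int_0^1(1-\xi)^{\ell-1}e^{\xi z}\,d\xi,\qquad T_{\ell-1}(z)=\sum_{j=0}^{\ell-1}\frac{z^j}{j!},\quad \ell\ge1, \tag{1}
$$

are the building blocks of exponential integrators. Their reciprocals $\psi_\ell=1/\varphi_\ell$ occur in inverse and non-local differential problems. In both settings the matrix argument typically has a large norm and spectrum in

$$\mathbb H=\{z\in\mathbb C:\operatorname{Re}z\le0\}.$$

Aceto and Gemignani [1] compute $\psi_\ell(A)$ by scaling and squaring. They introduce the $[d/d]$-Padé approximants $\mathcal R_{d,\ell}$ of $\psi_\ell$ and, for $\ell=1$, bound the error on a disc, where the denominator is checked numerically. The scaling is then undone by one Newton–Schulz inversion per squaring step.

Here we ask what these approximants do outside that disc. *Which Padé approximants of $\psi_\ell$ have no poles in $\mathbb H$, and how accurate are they on all of $\mathbb H$?* For $e^z$, the corresponding stability question was settled by Ehle [6] and by Wanner, Hairer and Nørsett [14]. For $\psi_\ell$, the denominators are given by alternating double sums, and the answer depends on parity. When $\ell\ge2$, every $\mathcal R_{d,\ell}$ of odd degree has exactly one pole in $\mathbb H$. Those of even degree $d\ge2$ have two poles there when $\ell=2$, and none when $\ell\ge3$.

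The $[d+1/d]$ approximants $\mathcal S_{d,\ell}$ behave better. We prove that

$$
\sup_{z\in\mathbb H}\left|1-\frac{\psi_\ell(z)}{\mathcal S_{d,\ell}(z)}\right|=\binom{d+\ell}{\ell-1}^{-1},\qquad \ell\ge3,\ d\ge1 .
$$

The right-hand side is the limit of the error at infinity. For $\ell=2$ the maximum is different, and we find its asymptotic value. For $\ell\ge2$ it follows that a single Newton–Schulz inversion suffices, with a bound on the number of steps that does not involve $\|A\|$.

The error analyses of Skaflestad and Wright [13] and of Al-Mohy and Liu [2] for $\varphi_\ell$ concern scaled arguments. Other rational approximations of $\psi_1$ are constructed in [4]. On the negative real axis, best approximations of $\varphi_\ell$ converge geometrically, at the rate recently determined by Schmelzer [12]. The closest results on a half-plane concern $e^z$. Glover, Lam and Partington [8] obtained optimal algebraic rates for delay systems. Egert and Rozendaal [5] bounded $|z|^{-\alpha}|e^z-r(z)|$ by $2(n+1)^{-\alpha}$ for the $[n/n+1]$ approximant $r$ and $0<\alpha<2n+2$, and Gomilko and Tomilov [9] refined the resulting operator estimates. Algebraic rates are therefore to be expected. To our knowledge, the exact errors and the pole counts for $\ell\ge2$ are new.

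Section 2 proves the main estimate. Sections 3 and 4 treat the $[d+1/d]$ and the $[d/d]$ approximants. Section 5 gives the consequences for matrices and some examples, and Section 6 concludes.

## 2 Padé approximation of $\psi_\ell(z)$

Write $a^{(j)}=a(a+1)\cdots(a+j-1)$. For integers $n\ge0$ and $k\ge0$ put

$$m=n+k,\qquad \beta=n(m+1).$$

Let $R=P/Q$, with $P(0)=Q(0)=1$, be the $[m/n]$-Padé approximant of $e^z$. Its classical expression [10, Section IV.3] can be written as

$$
P(z)=\frac{n!\,z^m}{(m+n)!}\,p(z),\qquad Q(z)=\frac{m!\,(-z)^n}{(m+n)!}\,q(z),\qquad R(z)=(-1)^n\frac{n!}{m!}z^k\frac{p(z)}{q(z)}, \tag{2}
$$

where

$$
p(z)=\sum_{j=0}^m\binom mj(n+1)^{(j)}z^{-j},\qquad q(z)=\sum_{j=0}^n\binom nj(m+1)^{(j)}(-z)^{-j}.
$$

If $k\ge\ell-1$ and $m\ge\ell$, then $P-T_{\ell-1}Q$ has degree at most $m$ and is divisible by $z^\ell$. Hence

$$
\frac{R(z)-T_{\ell-1}(z)}{z^\ell} \tag{3}
$$

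is the $[m-\ell/n]$ approximant of $\varphi_\ell$; see also [2, Corollary 2.2]. Its reciprocal is the $[n/m-\ell]$ approximant of $\psi_\ell$. Set

$$E(z)=\frac{m!}{n!}\,\frac{e^z-R(z)}{z^k},\qquad \widehat R_{d,\ell}=1/\mathcal R_{d,\ell}.$$

The two families of interest then satisfy

$$
\varphi_\ell-\widehat R_{d,\ell}=\frac{d!}{(d+\ell)!}\,E\qquad (n=d,\ k=\ell), \tag{4}
$$

$$
1-\frac{\psi_\ell(z)}{\mathcal S_{d,\ell}(z)}=\binom{d+\ell}{\ell-1}^{-1}\frac{E(z)}{k!\,z\varphi_{k+1}(z)}\qquad(n=d+1,\ k=\ell-1). \tag{5}
$$

Unless stated otherwise, $n,k\ge1$ from now on. We have $E(z)=\mathcal O(z^{2n+1})$ at the origin, and

$$
E(z)\to(-1)^{n+1},\qquad k!\,z\varphi_{k+1}(z)\to-1\qquad\text{as }z\to\infty\text{ in }\mathbb H. \tag{6}
$$

We begin with some facts about $\varphi_\ell$. The absence of zeros is well known, and the sine inequality in the proof underlies Askey's criterion for radial characteristic functions [3].

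**Lemma 2.1.** *For $\ell\ge2$, the function $\varphi_\ell$ has no zeros in $\mathbb H$, and $\operatorname{Im}\varphi_\ell(\mathrm iy)>0$ for $y>0$. For $\ell\ge3$,*

$$
(\ell-1)!\,|(\ell-z)\varphi_\ell(z)|\ge1,\qquad z\in\mathbb H. \tag{7}
$$

*Proof.* By (1), $|\varphi_{\ell-1}(z)|<1/(\ell-1)!$ on $\mathbb H\setminus\{0\}$. Thus $z\varphi_\ell(z)=\varphi_{\ell-1}(z)-1/(\ell-1)!$ has negative real part there. This gives the first two claims.

Integration by parts yields

$$(\ell-1)!\,(\ell-z)\varphi_\ell(z)=1-z\int_0^1\xi(1-\xi)^{\ell-1}e^{\xi z}\,d\xi .$$

At $z=\mathrm iy$, $y>0$, the real part is $1+y^{-\ell}I_{\ell-1}(y)$, where $I_j(y)=\int_0^y\xi(y-\xi)^j\sin\xi\,d\xi$. Now

$$I_2(y)=2(2+\cos y)\Big(y-\frac{3\sin y}{2+\cos y}\Big)\ge0,$$

because the last factor vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Since $I_{j+1}'=(j+1)I_j$, we get $I_j\ge0$ for all $j\ge2$. This proves (7) on the imaginary axis. The maximum principle, applied to $1/((\ell-z)\varphi_\ell(z))$, extends it to $\mathbb H$. ∎

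### 2.1 Estimates on the imaginary axis

We use Bailey's product formula [7, Section 4.3]. It is the identity of formal power series

$$
{}_2F_0(a,b;x)\,{}_2F_0(a,b;-x)=\sum_{j\ge0}\frac{a^{(j)}b^{(j)}(a+b+j)^{(j)}}{j!}\,x^{2j},\qquad {}_2F_0(a,b;x)=\sum_{j\ge0}\frac{a^{(j)}b^{(j)}}{j!}x^j .
$$

Let $y>0$. Since $q(z)={}_2F_0(-n,m+1;1/z)$, we find

$$
S(y):=|q(\mathrm iy)|^2=\sum_{j=0}^ns_jy^{-2j},\qquad s_j=\binom{k+2j}{j}\frac{n!}{(n-j)!}(m+1)^{(j)}. \tag{8}
$$

In particular, $s_0=1$ and $s_1=(k+2)\beta$.

Formula (8) holds, with positive coefficients, for every real $k\ge-1$. So no zero of $z^nq(z)$ crosses the imaginary axis as $k$ varies in this range. Since $q(kz)\to(1-1/z)^n$ as $k\to\infty$, we recover the classical fact that *all zeros of $z^nq(z)$ lie in the open right half-plane for $k\ge-1$*. In particular, $E$ is holomorphic on $\mathbb H$.

In the same way, $p(z)={}_2F_0(-m,n+1;-1/z)$ gives

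$$|p(\mathrm iy)|^2=\sum_{j=0}^m\binom{2j-k}{j}\frac{m!}{(m-j)!}(n+1)^{(j)}y^{-2j}.$$

Put $t=n!\,y^k/m!$. The terms with $k/2\le j<k$ vanish, and those with $j\ge k$ add up to $S/t^2$. Therefore

$$
|R(\mathrm iy)|^2=1+\frac{t^2\Lambda}{S},\qquad \Lambda=\sum_{0\le j<k/2}(-1)^j\binom{k-1-j}{j}\frac{m!}{(m-j)!}(n+1)^{(j)}y^{-2j}. \tag{9}
$$

These formulas lead to three bounds, each suited to a different range of $y$.

**Lemma 2.2.** *For $y>0$,*

$$
|E(\mathrm iy)|\le \frac y{\Sigma(y)},\qquad \Sigma(y)=\sum_{j=0}^n(k+1+2j)s_jy^{-2j}, \tag{10}
$$

$$
|E(\mathrm iy)|\le\frac2{W(y)},\qquad W(y)=\sum_{j=0}^n\frac{k}{k+2j}s_jy^{-2j}. \tag{11}
$$

*If $k\le2$, or if $n\ge2$ and $y^2\ge k\beta$, then also*

$$
|E(\mathrm iy)|\le\frac1t+\sqrt{\frac1{t^2}+\frac1{S(y)}}. \tag{12}
$$

*Proof.* We start from a classical form of the remainder. The polynomial $P'Q-PQ'-PQ$ has degree $m+n$ and is $\mathcal O(z^{m+n})$ at the origin, so it equals its leading term. Hence

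$$
(e^{-z}R(z))'=(-1)^{n+1}\frac{n!}{m!}\frac{z^ke^{-z}}{q(z)^2},\qquad |E(\mathrm iy)|=y^{-k}\left|\int_0^y\frac{\xi^ke^{-\mathrm i\xi}}{q(\mathrm i\xi)^2}\,d\xi\right|. \tag{13}
$$

The quotient $\Sigma(\xi)/S(\xi)$ is the mean of the numbers $k+1+2j$ with weights $s_j\xi^{-2j}$. It decreases in $\xi$, since its derivative with respect to $\log\xi$ is minus their variance. As $(\xi^{k+1}/S)'=(\xi^k/S)(\Sigma/S)$, it follows that

$$\int_0^y\frac{\xi^k}{S(\xi)}\,d\xi\le\frac{y^{k+1}}{\Sigma(y)}.$$

This proves (10).

Comparing coefficients shows that $z^2q''+(z^2-kz)q'=\beta q$. Thus $f(y)=q(\mathrm iy)$ satisfies

$$f''+(\mathrm i-k/y)f'=\beta y^{-2}f.$$

Multiply by $\bar f$ and take imaginary parts. With $J=\operatorname{Im}(f'\bar f)$, we obtain $(S+2J)'=2kJ/y$. Both $S$ and $J$ are polynomials in $1/y$, and comparing their coefficients gives $S+2J=W$.

Consequently $\phi(\xi)=\xi+2\arg f(\xi)$ has derivative $W/S$. Up to a factor of modulus one, the integral in (13) is $\int_0^y(\xi^k/W)\,d(e^{-\mathrm i\phi})$. The function $\xi^k/W$ increases from $0$, so an integration by parts bounds this integral by $2y^k/W(y)$. This proves (11).

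Finally, $|E(\mathrm iy)|\le(1+|R(\mathrm iy)|)/t$, so (12) follows from (9) whenever $\Lambda\le1$. For $k\le2$ we have $\Lambda=1$. Suppose that $n\ge2$ and $y^2\ge k\beta$. For $j\ge1$, the ratio of the moduli of the terms of index $j+1$ and $j$ in $\Lambda$, when both are present, is

$$\frac{(k-2j-1)(k-2j-2)}{k-1-j}\cdot\frac{(m-j)(n+1+j)}{(j+1)y^2}\le\frac{km(n+2)}{2y^2}\le\frac{k\beta}{y^2}\le1 .$$

The terms alternate and the one of index $1$ is negative. Hence $\Lambda\le1$. ∎

### 2.2 The main estimate

**Theorem 2.3.** *Let $n,k\ge2$. For every $z\in\mathbb H$,*

$$|E(z)|\le1\qquad\text{and}\qquad|E(z)|\le k!\,|z\varphi_{k+1}(z)|.$$

*If $k\ge3$, then also $|E(z)|\le|z|/|z-k-1|$.*

*Proof.* The functions $E$, $E/(z\varphi_{k+1})$ and $(z-k-1)E/z$ are holomorphic on $\mathbb H$ and have finite limits at infinity. By the maximum principle and symmetry, it suffices to consider $z=\mathrm iy$ with $y>0$. Define

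$$
h(y)=\frac{y}{\sqrt{y^2+(k+1)^2}},\qquad g(y)=\begin{cases}h(y),&k\ge3,\\ \sqrt{1+4y^{-4}}-2y^{-2},&k=2.\end{cases}
$$

Both functions are bounded by $1$ and by $k!\,y|\varphi_{k+1}(\mathrm iy)|$. For $h$ this follows from (7). For $g$ and $k=2$ it follows from

$$|e^{\mathrm iy}-T_2(\mathrm iy)|\ge|T_2(\mathrm iy)|-1=\sqrt{1+y^4/4}-1.$$

It is therefore enough to prove $|E(\mathrm iy)|\le h(y)$ for $y\le y_0$ and $|E(\mathrm iy)|\le g(y)$ for $y\ge y_0$. We choose

$$
y_0^2=\kappa\beta,\qquad\kappa=\begin{cases}\max\{k,56/15\},&n\ge3,\\ k+2,&n=2,\ k\ge3,\\ 28/5,&n=k=2.\end{cases}
$$

We shall use that, because $k(n-1)\ge1$,

$$
(k+1)^2\le k\beta/n. \tag{14}
$$

**Step 1: $y\le y_0$.** By (10) and (11), it suffices to show that $\Sigma\ge\sqrt{y^2+(k+1)^2}$ or that $W\ge2/h$.

*(a) The range $y^2\le56\beta/15$.* We have $\binom{k+2j}j\ge\binom{2j+2}j\ge(56/15)^j$. Indeed, consecutive terms of the middle sequence have ratio $\frac{(2j+4)(2j+3)}{(j+1)(j+3)}$. This is at least $56/15$, because $(j-2)(2j-3)\ge0$ for integers $j$. Hence

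$$s_jy^{-2j}\ge\pi_j:=\frac{n!}{(n-j)!\,n^j}.$$

With $\pi_{n+1}=0$ we have $j\pi_j=n(\pi_j-\pi_{j+1})$, so that

$$\sum_{j=0}^nj\pi_j=n. \tag{15}$$

It follows that $\Sigma\ge k+1+2n=\sqrt{4\beta+(k+1)^2}\ge\sqrt{y^2+(k+1)^2}$.

*(b) The range $y^2\le k\beta$, with $n\ge3$.* Put $\omega=k\beta/y^2\ge1$. The coefficient of $y^{-2}$ in $W$ is $k\beta$. The coefficient of $y^{-4}$ is $\frac12k(k+3)\beta(n-1)(m+2)\ge k^2\beta^2/3$. By (14),

$$W\ge1+\omega+\omega^2/3\ge2+\omega/3\ge2\sqrt{1+\omega/3}\ge2/h.$$

Parts (a) and (b) cover $y\le y_0$ when $n\ge3$.

*(c) The case $n=2$, $k\ge3$.* Here $y_0^2=s_1=2(k+2)(k+3)$. Thus $\Sigma\ge2k+4$, while

$$y^2+(k+1)^2\le3k^2+12k+13\le(2k+4)^2.$$

*(d) The case $n=k=2$.* Here $y_0^2=56$, and $\Sigma=3+200y^{-2}+6300y^{-4}>8.5>\sqrt{65}$.

**Step 2: $y\ge y_0$.** In this range (12) applies. It gives $|E(\mathrm iy)|\le g$ as soon as

$$
g-\frac1{gS}\ge\frac2t. \tag{16}
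$$

*The case $k\ge3$.* Since $S\ge1+s_1y^{-2}$, condition (16) follows from

$$ty^{-2}\big(s_1-(k+1)^2\big)\ge2(1+s_1y^{-2})\sqrt{1+(k+1)^2y^{-2}} .$$

The left side increases with $y$ and the right side decreases, so we need only check $y=y_0$. The arithmetic–geometric mean inequality gives

$$m!/n!\le\big(n+(k+1)/2\big)^k=\big(\beta+(k+1)^2/4\big)^{k/2}.$$

In view of (14), it is enough that

$$
\Big(\frac{\kappa}{1+k/(4n)}\Big)^{k/2}\ \ge\ 2\,\frac{\kappa+k+2}{k+2-k/n}\sqrt{1+\frac{k}{\kappa n}} .
$$

The following bounds verify this inequality.

| Case | $\kappa$ | Left side | Right side |
|---|---|---|---|
| $n\ge3$, $k=3$ | $56/15$ | $\ge(224/75)^{3/2}>5$ | $\le\frac{131}{30}\sqrt{71/56}<5$ |
| $n\ge3$, $k\ge4$ | $k$ | $\ge9$ | $\le6\sqrt{4/3}<7$ |
| $n=2$, $k=3$ | $5$ | $(40/11)^{3/2}>6.9$ | $\frac{40}7\sqrt{13/10}<6.6$ |
| $n=2$, $k\ge4$ | $k+2$ | $\ge16$ | $\le8\sqrt{3/2}<10$ |

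*The case $k=2$.* Now $1/g-g=4y^{-2}$ and $1/t=(\beta+2)y^{-2}$. Since $g\le1$, condition (16) follows from $1-1/S\ge(2\beta+8)y^{-2}$. Put $x=\beta/y^2$. By (8), $S\ge1+4x+15(1-4/\beta)x^2$. So it suffices that

$$
x+\frac1{4+15(1-4/\beta)x}\le\frac{\beta}{2\beta+8},\qquad0\le x\le1/\kappa .
$$

The left side is convex in $x$, and the inequality holds at $x=0$. It remains to check $x=1/\kappa$.

For $n=2$ we have $\beta=10$, and the inequality reads $\frac5{28}+\frac{28}{157}\le\frac5{14}$, which is true. For $n\ge3$ we have $\beta\ge18$. The left side decreases and the right side increases with $\beta$. At $\beta=18$ the inequality reads $\frac{15}{56}+\frac8{57}\le\frac9{22}$, which is also true. ∎

## 3 The $[d+1/d]$ approximants

For a nonzero rational function $r$, let

$$\varepsilon_\ell(r)=\sup_{z\in\mathbb H}\left|1-\frac{\psi_\ell(z)}{r(z)}\right|.$$

This is also the largest relative error of $1/r$ as an approximation of $\varphi_\ell$. If $\ell\ge2$ and $\varepsilon_\ell(r)<1$, then $r$ has no zeros or poles in $\mathbb H$. For $\ell=1$ the supremum is always infinite, because $\psi_1$ has infinitely many poles on the imaginary axis.

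By (5), Theorem 2.3 bounds $\varepsilon_\ell(\mathcal S_{d,\ell})$ from above. By (6), the bound is reached in the limit $z\to\infty$. We have proved the following result.

**Theorem 3.1.** *For $\ell\ge3$ and $d\ge1$,*

$$\varepsilon_\ell(\mathcal S_{d,\ell})=\binom{d+\ell}{\ell-1}^{-1}.$$

*In particular, all zeros and poles of $\mathcal S_{d,\ell}$ lie in the open right half-plane.*

### 3.1 The case $\ell=2$

For $\ell=2$ and large $d$, the error at infinity is no longer the largest one.

**Theorem 3.2.** *For $d\ge1$,*

$$\frac1{d+2}\le\varepsilon_2(\mathcal S_{d,2})\le\frac2{d+2}.$$

*In particular, all zeros and poles of $\mathcal S_{d,2}$ lie in the open right half-plane. Moreover,*

$$\lim_{d\to\infty}(d+2)\,\varepsilon_2(\mathcal S_{d,2})=\frac{1+\sqrt2}2 .$$

*Proof.* Here $k=1$, $n=d+1\ge2$ and $\beta=n(n+2)\ge8$. By (5) and the maximum principle,

$$(d+2)\,\varepsilon_2(\mathcal S_{d,2})=\sup_{y>0}\frac{|E(\mathrm iy)|}{G(y)},\qquad G(y)=\frac{|e^{\mathrm iy}-1-\mathrm iy|}{y}\ge\frac y{1+\sqrt{1+y^2}}.$$

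The lower bound $1$ follows from (6).

Suppose first that $y^2\le3\beta$. Since $\binom{2j+1}j\ge3^j$, we again have $s_jy^{-2j}\ge\pi_j$. From (15) and $\pi_0=\pi_1=1$ we get

$$\Sigma\ge2n+4\ge2+y\ge1+\sqrt{1+y^2}.$$

By (10), $|E|\le G$ in this range.

Suppose next that $x=\beta/y^2\le1/3$. Then $t^{-2}=(1+1/\beta)x\le9x/8$ and $S\ge1+3x$. By convexity, $9x/8+1/(1+3x)\le1$ on $[0,1/3]$. So (12) gives $|E|\le1+\sqrt{3/8}$. Also $y^2\ge24$, which gives $1/G\le6/\sqrt{24}$. The product of these bounds is less than $2$.

Now let $n\to\infty$. On $y^2\ge3\beta$ we have $G\to1$ uniformly. As a function of $x$,

$$S=\sum_{j=0}^n\binom{2j+1}jx^j\prod_{a=0}^{j-1}\Big(1-\frac{a(a+2)}\beta\Big)$$

increases with $n$ to $\sum_j\binom{2j+1}jx^j$. This series equals $((1-4x)^{-1/2}-1)/(2x)$ for $x<1/4$ and diverges for $x\ge1/4$. Its reciprocal is continuous, so $1/S$ converges uniformly on $[0,1/3]$ by Dini's theorem. The right side of (12) thus converges uniformly to

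$$\sqrt x+\tfrac12\big(1+\sqrt{1-4x}\big)\quad(x\le1/4),\qquad 2\sqrt x\quad(1/4\le x\le1/3).$$

The maximum of this function is $(1+\sqrt2)/2$, attained at $x=1/8$. This gives the upper limit.

For the lower limit, let $u(y)=e^{-\mathrm iy}R(\mathrm iy)$. By (9) and (13),

$$|u|^2=1+t^2/S,\qquad|u'|=t/S.$$

On the interval $|y-\sqrt{8\beta}|\le\sqrt n$ we have $x\to1/8$, so $|u|$ and $|u'|$ tend uniformly to positive constants. The derivative of $|u|$ tends uniformly to $0$, because $dS/dx$ stays bounded and $dx/dy\to0$. Hence, for large $n$, $\arg u$ is monotone on this interval, with derivative bounded away from zero. So $u$ is negative at some point of the interval, and at that point (12) is an equality. ∎

### 3.2 Optimality of the order

Padé approximants use only data at the origin. Even so, their order of convergence on $\mathbb H$ cannot be improved. The next bound is an analogue for relative errors of the lower bounds for delay systems in [8].

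**Theorem 3.3.** *Let $\ell\ge2$, and let $r\ne0$ have numerator and denominator of degree at most $n$. Then*

$$\varepsilon_\ell(r)\ge\frac{(\ell-1)!}{2\,(\pi(n+\ell))^{\ell-1}} .$$

*Proof.* Suppose not, and put $L=\pi(n+\ell)$ and $\widetilde R=T_{\ell-1}+z^\ell/r$. Since $|z\varphi_\ell(z)|\le2/(\ell-1)!$ on $\mathbb H$,

$$|e^{\mathrm iy}-\widetilde R(\mathrm iy)|\le\frac{2\varepsilon_\ell(r)|y|^{\ell-1}}{(\ell-1)!}<1,\qquad|y|\le L.$$

The argument of $\widetilde R(\mathrm iy)$ therefore increases on $[-L,L]$ by more than $2L-\pi\ge\pi(2n+\ell)$. But $\widetilde R$ has at most $n+\ell$ zeros and $n$ poles, and each contributes less than $\pi$. This is a contradiction. ∎

Thus, for fixed $\ell\ge3$ and $d\to\infty$, the error of $\mathcal S_{d,\ell}$ is within a factor $2\pi^{\ell-1}+o(1)$ of the best possible for its degree. For $\ell=2$ the factor is $(1+\sqrt2)\pi+o(1)$.

## 4 The $[d/d]$ approximants

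For the diagonal approximants we take $n=d$ and $k=\ell$, and we set

$$Y=\ell\binom{d+\ell}{\ell}.$$

Combining (4), (6), (7) and Theorem 2.3 gives the following statement. The strict inequality comes from $|z-\ell|<|z-\ell-1|$ on $\mathbb H$.

**Theorem 4.1.** *For $d,\ell\ge2$,*

$$\sup_{z\in\mathbb H}|\varphi_\ell(z)-\widehat R_{d,\ell}(z)|=\frac{d!}{(d+\ell)!}.$$

*For $d\ge2$ and $\ell\ge3$,*

$$
\left|1-\frac{\psi_\ell(z)}{\mathcal R_{d,\ell}(z)}\right|<\frac{|z|}{Y},\qquad z\in\mathbb H\setminus\{0\}, \tag{17}
$$

*and the ratio of the two sides tends to $1$ as $z\to\infty$ in $\mathbb H$.*

For $d\ge2$ and $\ell\ge3$, there are thus no poles in the half-disc $z\in\mathbb H$, $|z|\le Y$. We now count all the poles in $\mathbb H$. The case $\ell=1$ is a consequence of Ehle's theorem [6], and we include it for completeness.

**Theorem 4.2.** *Let $d,\ell\ge1$. The number of poles of $\mathcal R_{d,\ell}$ in $\mathbb H$, counted with multiplicity, is as follows.*

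| | $d$ odd | $d$ even |
|---|---|---|
| $\ell=1$ | $d$ | $d$ |
| $\ell=2$ | $1$ | $2$ |
| $\ell\ge3$ | $1$ | $0$ |

*All these poles have negative real part, except when $d=\ell=2$. In that case they are $\pm\mathrm i\sqrt{180}$.*

*Proof.* We count the zeros of $\widehat R=\widehat R_{d,\ell}$. Its denominator $Q$ has no zeros in $\mathbb H$.

**The case $\ell=1$.** The function $p(-z)$ is the function $q$ with parameters $(d+1,-1)$ in place of $(n,k)$. Hence $P$ has no zeros in the closed right half-plane. There $1/R$ is holomorphic and vanishes at infinity. By (9), $|1/R|<1$ on the imaginary axis except at $0$, so $R\ne1$ for $\operatorname{Re}z\ge0$, $z\ne0$. The numerator $(P-Q)/z$ of $\widehat R$ has degree $d$ and equals $1$ at the origin. All its zeros therefore have negative real part.

**Two explicit cases.** For $d=1$, the only zero is $-(\ell+1)(\ell+2)$. For $d=\ell=2$, the numerator is proportional to $1+z^2/180$. We exclude these cases and assume $d,\ell\ge2$.

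**The argument on the axis.** The function $\widehat R$ is real on the real axis, positive at $0$, and finite and nonzero at infinity. Suppose it has no zeros on the imaginary axis, and let $\Theta(y)$ be the continuous argument of $\widehat R(\mathrm iy)$ with $\Theta(0)=0$. By the argument principle, the number of zeros in $\mathbb H$ is $\Theta(\infty)/\pi$.

Since $\widehat R(\infty)$ has sign $(-1)^d$, we obtain the following criterion.

> (∗) If $\widehat R(\mathrm iy)$ avoids the ray $\{-\mathrm is:s\ge0\}$ for all $y>0$, then $\widehat R$ has no zero in $\mathbb H$ for even $d$ and exactly one for odd $d$.

Indeed, $\Theta$ then stays in $(-\pi/2,3\pi/2)$.

Put $w(z)=(\ell-1)!\,z^{1-\ell}T_{\ell-1}(z)$. By (2) and (3),

$$
(\ell-1)!\,\widehat R(\mathrm iy)=\frac{(-1)^d}{Y}\,\frac{p(\mathrm iy)}{q(\mathrm iy)}+\frac{\mathrm i\,w(\mathrm iy)}{y}. \tag{18}
$$

Let $B=(d+\ell)(d+1)$. Each of $\overline{p(\mathrm iy)}$, $q(\mathrm iy)$ and $\overline{w(\mathrm iy)}$ is a finite sum $\sum a_j\mathrm i^j$ with

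$$a_0=1,\qquad a_1>0,\qquad0\le a_{j+1}\le(B/y)a_j.$$

For $y>B$, such a sum has real part in $[1-a_2,1]$ and imaginary part in $[a_1-a_3,a_1]$. The three arguments $\theta_p,\theta_q,\theta_w$ therefore lie in $(0,\pi/2)$ for $y>B$, and in $(0,\pi/4)$ for $y\ge2B$.

In (18), the quotient $p/q$ has argument $-\theta_p-\theta_q$, and the last term has argument $\pi/2-\theta_w$. It follows that

$$
\operatorname{Im}\widehat R(\mathrm iy)>0\quad(d\text{ odd},\ y>B),\qquad\operatorname{Re}\widehat R(\mathrm iy)>0\quad(d\text{ even},\ y\ge2B). \tag{19}
$$

**The case $\ell\ge3$.** We have

$$\frac YB=\frac{(d+\ell-1)!}{(d+1)!\,(\ell-1)!}\ge\frac{d+2}2\ge2.$$

So (19) applies for $y\ge Y$. For $0<y\le Y$, inequality (17) shows that $\widehat R(\mathrm iy)/\varphi_\ell(\mathrm iy)$ has positive real part. Since $\operatorname{Im}\varphi_\ell(\mathrm iy)>0$, the ray is avoided there as well. Now apply (∗).

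**The case $\ell=2$.** Here $Y=B=\beta+2$. With $\rho(y)=R(\mathrm iy)/(1+\mathrm iy)$ we have

$$\widehat R(\mathrm iy)=\frac{1+\mathrm iy}{y^2}\,(1-\rho(y)).$$

By (9), $|R(\mathrm iy)|^2=1+y^4/(B^2S)$. The function $y^2/S$ increases strictly from $0$ to $\infty$, so it equals $B^2$ at a unique point $y_*$, and $y_*>B$. We have $|\rho|<1$ on $(0,y_*)$ and $|\rho|>1$ on $(y_*,\infty)$. With principal arguments,

$$
\Theta(y)=\arctan y+\arg(1-\rho(y))\in(-\pi/2,\pi),\qquad0<y<y_*. \tag{20}
$$

For odd $d$, the claim follows from (19), (20) and (∗).

Let $d\ge4$ be even, so that $\beta\ge28$. Since $\binom{2j+2}j\le4^j$, we have $s_j\le(4\beta)^j$. At $y=\beta+4$ this gives $y^2/S\ge y^2-4\beta>B^2$. Hence

$$\beta+2<y_*<\beta+4.$$

At $y=y_*$, the sums for $p$ and $q$ both satisfy

$$a_{j+1}\le\frac{a_j}{j+1},\qquad a_1\ge\frac\beta{\beta+4}\ge\frac78,\qquad a_2\ge\frac{\beta(\beta-4)}{2(\beta+4)^2}\ge\frac{21}{64}.$$

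In each sum, the imaginary part exceeds the real part by at least

$$a_1-a_3-1+a_2-a_4\ge a_1-1+\tfrac7{12}a_2\ge\tfrac{17}{256}.$$

The real part is at most $1$. So $\theta_p$ and $\theta_q$ are at least $\pi/4+\arctan(17/529)$, whereas $\theta_w<\arctan(1/30)$. Therefore, at $y_*$,

$$\gamma:=\theta_p+\theta_q-\theta_w-\pi/2\in(0,\pi/2).$$

Since $\rho=\mathrm iy\,p/(Bqw)$, we have $\rho(y_*)=e^{-\mathrm i\gamma}\ne1$. Thus $\widehat R$ has no zeros on the axis, and (20) gives $\Theta(y_*)=\pi-\theta_w-\gamma/2$.

For $y\ge y_*$ we write $\widehat R=(p/(Bq))(1-1/\rho)$. The last factor has positive real part, so

$$\Theta=-\theta_p-\theta_q+\arg(1-1/\rho)+2\pi N$$

for a fixed integer $N$. At $y_*$ the first three terms add up to $-\pi-\theta_w-\gamma/2$, which forces $N=1$. They tend to $0$ as $y\to\infty$. Hence $\Theta(\infty)=2\pi$, and there are two zeros. ∎

These results classify the part of the Padé table described by (3).

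**Corollary 4.3.** *Let $\ell\ge2$, $\nu\ge1$ and $0\le\mu\le\nu+1$. The $[\mu/\nu]$-Padé approximant of $\psi_\ell$ has no poles in $\mathbb H$ if and only if either $\mu=\nu+1$, or $\ell\ge3$ and $\mu=\nu$ is even.*

*Proof.* Theorems 3.1, 3.2 and 4.2 cover $\mu\ge\nu$. For $\mu<\nu$, take $n=\mu$ and $m=\nu+\ell$ in (3). Then $\deg(T_{\ell-1}Q)\le m-2$. The two leading coefficients of $(P-T_{\ell-1}Q)/z^\ell$ are therefore those of $P$, and they are positive. The zeros of this polynomial have a negative sum, so one of them has negative real part. It is not a zero of $Q$. ∎

## 5 Matrix arguments and examples

Suppose that $A^*H+HA$ is negative semidefinite for some Hermitian positive definite $H$. By Lyapunov's theorem, such an $H$ exists whenever the spectrum of $A$ lies in the open left half-plane, as is assumed in [1]. If $A$ is dissipative, one may take $H=I$. Let $\|\cdot\|_H$ denote the norm $(x^*Hx)^{1/2}$ and the induced matrix norm.

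Von Neumann's inequality [11] states that $\|f(A)\|_H\le\sup_{\mathbb H}|f|$ if $f$ is holomorphic on $\mathbb H$ and has a finite limit at infinity in $\mathbb H$. Theorem 4.1 thus gives

$$\|\varphi_\ell(A)-\widehat R_{d,\ell}(A)\|_H\le\frac{d!}{(d+\ell)!},\qquad d,\ell\ge2,$$

whatever the size of $A$. For the inverse we obtain the following.

**Corollary 5.1.** *Let $A$ and $H$ be as above, and let $d\ge1$ and $\ell\ge2$. Put $\eta=2/(d+2)$ if $\ell=2$, and $\eta=\binom{d+\ell}{\ell-1}^{-1}$ if $\ell\ge3$. In exact arithmetic, the Newton–Schulz iterates*

$$X_0=(1-\eta^2)\,\mathcal S_{d,\ell}(A),\qquad X_{j+1}=2X_j-X_j\varphi_\ell(A)X_j$$

*satisfy $\|I-X_j\varphi_\ell(A)\|_H\le\eta^{2^j}$.*

*Proof.* Write $1-\psi_\ell/\mathcal S_{d,\ell}=\eta f$, where $|f|\le1$ on $\mathbb H$. Then

$$1-(1-\eta^2)\mathcal S_{d,\ell}\,\varphi_\ell=\eta\,\frac{\eta-f}{1-\eta f},$$

which has modulus at most $\eta$. Von Neumann's inequality gives the case $j=0$, and each step squares the residual. ∎

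The same bound applies to the action of $\psi_\ell(A)$ on a vector $b$. Each step of $x\mapsto x+X_0(b-\varphi_\ell(A)x)$ multiplies the $H$-norm of the error by at most $\eta$. Applying $X_0$ requires $d$ shifted linear solves, with all shifts in the right half-plane.

For $d=7$, the degree used in the experiments of [1], the corollary gives the following guarantees.

| $\ell$ | $\eta$ | Steps sufficient for a residual below $10^{-16}$ |
|---|---|---|
| 2 | $2/9$ | 5 |
| 3 | $1/45$ | 4 |
| 4 | $1/165$ | 3 |

For comparison, the heat equation example in [1] has $\ell=2$ and undoes the scaling with $19$ successive Newton–Schulz inversions. Both approaches require $\varphi_\ell(A)$, and the table does not account for rounding errors.

We close with some exact examples. For $\ell=2$, the denominators of $\mathcal R_{d,2}$ with $d=1,2,3,4$ are proportional to

$$z+12,\qquad z^2+180,\qquad z^3+40z^2-140z+3360,\qquad z^4+1260z^2-5040z+75600 .$$

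They have $1,2,1,2$ zeros in $\mathbb H$, respectively. For $\ell=3$,

$$\mathcal R_{2,3}(z)=6\,\frac{1-2z/7+z^2/42}{1-z/28+z^2/420},\qquad\mathcal S_{1,3}(z)=6\,\frac{1-z/3+z^2/30}{1-z/12}.$$

Neither has a pole in $\mathbb H$. At infinity, $\mathcal S_{1,3}(z)\sim-12z/5$ and $\psi_3(z)\sim-2z$. The relative error tends to $1/6$, which by Theorem 3.1 is its supremum on $\mathbb H$.

## 6 Conclusions

We have counted the left half-plane poles of all diagonal Padé approximants of $\psi_\ell$. For $\ell\ge2$ and $d\ge1$, raising the numerator degree by one removes these poles and gives uniform relative convergence of optimal order. For $\ell\ge3$ the error is exactly the reciprocal of a binomial coefficient.

Two questions remain. The first is to extend Corollary 4.3 to $\mu>\nu+1$, where the link with the Padé table of $e^z$ is lost. The second is to find the asymptotic constant of best relative approximation, which Section 3 determines only up to a factor depending on $\ell$.

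## References

1. L. Aceto, L. Gemignani, *Scaling-and-squaring method for computing the inverses of matrix φ-functions*, arXiv:2501.10028.
2. A. H. Al-Mohy, X. Liu, *Computing matrix φ-functions arising in exponential integrators*, arXiv:2506.01193.
3. R. Askey, *Radial characteristic functions*, Technical Report 1262, Mathematics Research Center, University of Wisconsin, 1973.
4. P. Boito, Y. Eidelman, L. Gemignani, *Computing the reciprocal of a φ-function by rational approximation*, arXiv:1801.04573.
5. M. Egert, J. Rozendaal, *Convergence of subdiagonal Padé approximations of $C_0$-semigroups*, arXiv:1210.8408.
6. B. L. Ehle, *A-stable methods and Padé approximations to the exponential*, SIAM J. Math. Anal. 4 (1973), 671–680.
7. A. Erdélyi, W. Magnus, F. Oberhettinger, F. G. Tricomi, *Higher Transcendental Functions*, Vol. I, McGraw-Hill, 1953.
8. K. Glover, J. Lam, J. R. Partington, *Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants*, Math. Control Signals Systems 4 (1991), 233–246.
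9. A. Gomilko, Y. Tomilov, *Rational approximation of operator semigroups via the $\mathcal B$-calculus*, arXiv:2403.14411.
10. E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.
11. J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr. 4 (1951), 258–281.
12. T. Schmelzer, *The '1/9'-problem for the φ-functions*, arXiv:2609.14489.
13. B. Skaflestad, W. M. Wright, *The scaling and modified squaring method for matrix functions related to the exponential*, Appl. Numer. Math. 59 (2009), 783–799.
14. G. Wanner, E. Hairer, S. P. Nørsett, *Order stars and stability theorems*, BIT 18 (1978), 475–489.
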